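# A Short Proof of Global Convergence for Gradient Regularized Newton Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zozoulenko, Falkowski, Cass and Gonon proved that gradient regularized Newton boosting converges at the global rate $\mathcal O(1/(\gamma^{12}k^2))$ on convex losses with Lipschitz Hessians, where $\gamma$ is the weak gradient edge. Their proof sorts the iterations into two classes and analyzes two regimes. We give a shorter proof, which consists of a one-step estimate and a telescoping sum. The residual of a weak learner is orthogonal to the learner, so Pythagoras' theorem bounds the next gradient by the same quantity that bounds the decrease in loss. The argument recovers the theorem under its original hypotheses, including its explicit constants. It also improves $\gamma^{12}$ to $\gamma^4$, and an example shows that this exponent is optimal.

## 1 Introduction

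Tree boosting libraries such as XGBoost [6] fit each new tree to a quadratic model of the loss. Like Newton's method, this procedure can diverge. For exact Newton steps, one remedy is to shift the Hessian by a multiple of the square root of the gradient norm. The resulting Gradient Regularized Newton (GRN) method has a global $\mathcal O(1/k^2)$ rate [3, 4].

The main theorem of Zozoulenko et al. [1], called Global Rate II there, extends this rate to weak learners and to every learning rate $\eta\in(0,1]$. The difficulty is that a step may barely decrease the loss, while the gradient norm need not be monotone. Their proof therefore marks the iterations at which the gradient fails to contract by a chosen factor. If many iterations are marked, it solves a nonlinear recursion along the marked subsequence. If few are, it balances contraction against worst-case gradient growth. The contraction threshold and the fraction of marked iterations must then be tuned together. We show that this whole construction can be omitted.

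**Contributions:** We keep the algorithm and the hypotheses of [1].

- We give a **self-contained proof by telescoping** that treats every iteration alike. It needs no index sets, subsequence, worst-case growth bound or recursion lemma. The entire argument is in Appendices B.1 and B.2, and its only inputs are the two usual Taylor bounds.
- We obtain the rate $\mathcal O(1/(\eta^2\gamma^4k^2))$. Each term of our bound is at most the corresponding explicit term in [1].
- We show that the exponent $4$ is optimal for this scheme. This settles the question in [1] of how far the dependence on $\gamma$ can be improved.

### 1.1 Related Literature

**Gradient Regularization:** The subsequence argument in [1] goes back to Mishchenko [3], and an abstract version appears in [8]. For exact steps, Doikov and Nesterov [4] avoid subsequences; see also [11]. They telescope the inverse square root of the optimality gap, as in the analysis of cubic regularization [5], and handle ratios of successive gradient norms by the AM–GM inequality. Theirs is the closest argument to ours. We take from it the telescoped quantity and the form of the final estimate, a square root plus a logarithm. However, it requires the next gradient norm to be at most a constant times the regularization times the step length, which can fail when $\gamma<1$ or $\eta<1$. Bergou et al. [7] use a Lyapunov function combining the gap with the cube of the regularization. They allow approximate Hessians but solve each linear system exactly.

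**Inexact Newton Steps:** The weak gradient edge is a relative residual condition of the kind used in inexact Newton methods [9]. Orthogonality of the residual to the step is the Galerkin condition familiar from conjugate gradients, and a similar orthogonal splitting occurs in the residual estimates for subspace steps in [10]. An equivalent identity is used in [1] to bound the step length and the loss, but the residual there is separated from the step by the triangle inequality. Our new step is to use orthogonality at that point as well, which makes the gradient estimate summable.

**Rates for Newton Boosting:** To our knowledge, [1] contains the only previous proof of the theorem. Its authors later obtained a fourth-power dependence on an averaged cosine angle [2]. That result concerns a different algorithm and assumes semi-strong self-concordance.

## 2 Newton Boosting with Gradient Regularization

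In this section, we fix notation and state the scheme and assumptions of [1].

### 2.1 The Restricted Scheme

Let $\mathcal H$ be a real Hilbert space and $L:\mathcal H\to\mathbb R$ a twice Fréchet differentiable loss. Let $\mathcal F\subset\mathcal H$ be a family of weak learners closed under scalar multiplication. For tree boosting, $\mathcal H$ is the $\mathcal L^2$ space of the training inputs and $\mathcal F$ consists of the trees of bounded depth.

Fix $F_0\in\mathcal H$, $\eta\in(0,1]$ and $C\ge1$, and let $M$ be the constant in Assumption 2.1 below. Write
$$
g_k=\nabla L(F_k),\qquad H_k=\nabla^2L(F_k),\qquad \lambda_k=C\sqrt{M\|g_k\|}.
$$
With $Q_k^{reg}(f)=\langle g_k,f\rangle+\frac12\langle (H_k+\lambda_kI)f,f\rangle$, the iterates are
$$
f^w_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}Q_k^{reg}(f),\qquad F_{k+1}=F_k+\eta f^w_{k+1}. \tag{1}
$$
If $g_k=0$, then $F_k$ is optimal and the scheme stays there.

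### 2.2 Regularity and Weak Gradient Edge

**Assumption 2.1.** The loss is convex, and for some $M>0$ we have $\|\nabla^2L(F)-\nabla^2L(G)\|\le2M\|F-G\|$ for all $F,G\in\mathcal H$.

**Assumption 2.2.** The loss has a minimizer $F^*$, and for some $\Lambda>0$ we have $\|F-F^*\|\le\Lambda$ whenever $L(F)\le L(F_0)$.

**Definition 2.3.** The **residual** at iteration $k$ is $r_k=g_k+(H_k+\lambda_kI)f^w_{k+1}$. The iterates have **weak gradient edge** $\gamma\in(0,1]$ if
$$
\|r_k\|^2\le(1-\gamma^2)\|g_k\|^2\qquad\text{for all }k. \tag{2}
$$

In the notation of [1], $r_k=g_k-g_k^w$, where $g_k^w$ is the implied weak gradient. We write $\Delta_k=L(F_k)-L(F^*)$ for the optimality gap.

## 3 Global Convergence by Telescoping

In this section, we state the one-step estimate and the rates that follow from it. The proofs are in Appendices B and C.

### 3.1 Loss and Gradient after One Step

The following proposition controls both the loss and the gradient by the square of the step length.

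**Proposition 3.1 (One Step).** Suppose that Assumption 2.1 and (2) hold and that $g_k\ne0$. Then
$$
L(F_k)-L(F_{k+1})\ \ge\ \eta\Big(1-\frac{\eta^2}{3}\Big)\lambda_k\|f^w_{k+1}\|^2, \tag{3}
$$
$$
\frac{\|g_{k+1}\|}{\|g_k\|}\ \le\ 1-\frac{\eta\gamma^2}{2}+\eta\Big(\frac12+\eta\Big)\frac{\lambda_k^2\|f^w_{k+1}\|^2}{\|g_k\|^2}. \tag{4}
$$

Inequality (3) is the descent bound of [1, 3], which we reprove. Inequality (4) replaces the gradient estimate of [1], whose error term is linear in the step length. Since the error in (4) is quadratic, (3) can be substituted into it directly.

### 3.2 The Global Rate

Making this substitution and summing logarithms gives our main result.

**Theorem 3.2 (Global Rate).** Suppose that Assumptions 2.1 and 2.2 hold and that the iterates (1) have weak gradient edge $\gamma$. Put
$$
D=C^2M\Lambda^3,\qquad \kappa=\frac{2(1+2\eta)}{1-\eta^2/3}\le9.
$$
Whenever $\Delta_k>0$,
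$$
\eta\gamma^2k\ \le\ 2\log\frac{\Lambda\|g_0\|}{\Delta_k}+\kappa\sqrt{\frac{D}{\Delta_k}}. \tag{5}
$$
Consequently, for every $k\ge1$,
$$
\Delta_k\ \le\ \max\left\{\Lambda\|g_0\|\,e^{-3\eta\gamma^2k/8},\ \ \frac{16\kappa^2D}{\eta^2\gamma^4k^2}\right\}. \tag{6}
$$

Comparing constants recovers the theorem of [1] in the explicit form given in its appendix, of which the $\mathcal O$-statement in its main text is a consequence.

**Corollary 3.3 (Global Rate II of [1]).** Under the same hypotheses, let $\delta=1-\sqrt{1-\gamma^2}$. For every $k\ge0$,
$$
\Delta_k\le\max\left\{\Lambda\|g_0\|\,e^{-k\eta\delta(2+\delta-2\eta)/8},\ \ \frac{1024\,C^2M\Lambda^3}{\eta^2\delta^6(k+2)^2}\,\frac{(1+\eta)^4}{(1-\eta^2/3)^2}\right\}. \tag{7}
$$

**Remark 3.4 (Greedy Trees and Varying Edges).** As in [1], we only use that $f^w_{k+1}$ is optimal among its own scalar multiples. Greedily grown trees with optimal leaf values are therefore covered. Moreover, if (2) holds at iteration $t$ with an edge $\gamma_t\in[0,1]$, the same proof gives (5) with $\sum_{t<k}\gamma_t^2$ in place of $\gamma^2k$. Thus GRN also has a path-averaged guarantee of the kind introduced in [2].

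### 3.3 Sharpness in the Weak Gradient Edge

The next result is not needed for the convergence proof. It shows that the polynomial term in (6) is correct up to an absolute constant.

**Proposition 3.5 (Lower Bound).** Fix $M,\Lambda>0$, $C\ge1$, $\eta\in(0,1]$ and integers $d,k\ge1$. There is an instance satisfying the hypotheses of Theorem 3.2, with $\gamma^2=1/d$, for which
$$
\Delta_k\ \ge\ \frac{D}{64\,\eta^2\gamma^4k^2}\ =\ \frac{\Lambda\|g_0\|}{8}.
$$

Once $\eta\gamma^2k\ge6$, the exponential term in (6) is smaller than $\Lambda\|g_0\|/8$, so it cannot account for this gap.

## Conclusion, Limitations, and Future Work

We derived the global rate of gradient regularized Newton boosting by summing one inequality over all iterations. Keeping the orthogonality between the weak learner and its residual removes the analysis of two regimes and gives the optimal power of the edge.

As in [1], the edge is a hypothesis on the trajectory, and the result concerns the training loss only. The loss in Proposition 3.5 depends on $k$, so that result shows worst-case sharpness and does not describe the asymptotics of a fixed loss. We have not revisited the results of [1] on vanilla Newton boosting or local convergence. A useful next step would be to bound the average of $\gamma_t^2$ from below for concrete tree classes.

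## References

[1] N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.

[2] N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516, 2026.

[3] K. Mishchenko. Regularized Newton method with global $\mathcal O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 33:1440–1462, 2023.

[4] N. Doikov and Y. Nesterov. Gradient regularization of Newton method with Bregman distances. *Mathematical Programming*, 2024. arXiv:2112.02952.

[5] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[6] T. Chen and C. Guestrin. XGBoost: A scalable tree boosting system. *KDD*, 2016.

[7] E. H. Bergou, I. Kissami, A. Takeda and P. Richtárik. Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate. arXiv:2612.38597, 2026.

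[8] Y. Yamakawa and N. Yamashita. Convergence analysis of a regularized Newton method with generalized regularization terms for convex optimization problems. arXiv:2406.09786, 2024.

[9] R. S. Dembo, S. C. Eisenstat and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19:400–408, 1982.

[10] A. AliAhmad and K. Shukla. A systematic analysis of a small optimal subspace for physics-informed neural networks: $n$-DAS $\subset\mathbb R^p$. arXiv:2611.23773, 2026.

[11] N. Doikov, K. Mishchenko and Y. Nesterov. Super-universal regularized Newton method. *SIAM Journal on Optimization*, 34:27–56, 2024.

## Appendix A. Classical Taylor Bounds

We use two standard consequences of Assumption 2.1; see [5]. For every $u\in\mathcal H$,
$$
\|\nabla L(F_k+u)-g_k-H_ku\|\le M\|u\|^2, \tag{8}
$$
$$
L(F_k+u)-L(F_k)\le\langle g_k,u\rangle+\tfrac12\langle H_ku,u\rangle+\tfrac M3\|u\|^3. \tag{9}
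$$
Indeed, the vector in (8) equals $\int_0^1(\nabla^2L(F_k+su)-H_k)u\,ds$, and the integrand has norm at most $2Ms\|u\|^2$. For (9), apply (8) to $su$, take the inner product with $u$, and integrate over $s\in[0,1]$.

## Appendix B. Convergence Rate Proofs

### B.1 Proof of Proposition 3.1

Write $f=f^w_{k+1}$ and drop the index $k$ from $g_k,H_k,\lambda_k,r_k$. The function $s\mapsto Q_k^{reg}(sf)$ is minimized at $s=1$, so its derivative there, $\langle r,f\rangle$, is zero. Since $g+Hf=r-\lambda f$, it follows that
$$
\langle g+Hf,f\rangle=-\lambda\|f\|^2,\qquad \|g+Hf\|^2=\|r\|^2+\lambda^2\|f\|^2. \tag{10}
$$

The first identity, $H\succeq0$ and Cauchy–Schwarz give $\lambda\|f\|\le\|g\|\le\lambda^2/M$, so $M\|f\|\le\lambda$. By (9) and $\eta^2/2\le\eta$,
$$
L(F_{k+1})-L(F_k)\le\eta\langle g+Hf,f\rangle+\frac{\eta^3}{3}M\|f\|^3\le-\Big(\eta-\frac{\eta^3}{3}\Big)\lambda\|f\|^2 .
$$
This is (3).

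Next put $x=\lambda^2\|f\|^2/\|g\|^2$, and note that $M\|f\|^2\le x\|g\|$. By (8), the second identity in (10), and (2),
$$
\begin{aligned}
\|g_{k+1}\|&\le(1-\eta)\|g\|+\eta\|g+Hf\|+\eta^2M\|f\|^2\\
&\le\Big(1-\eta+\eta\sqrt{1-\gamma^2+x}+\eta^2x\Big)\|g\|.
\end{aligned}
$$
Applying $\sqrt{1+y}\le1+y/2$ with $y=x-\gamma^2$ gives (4). $\square$

### B.2 Proof of Theorem 3.2

By (3) the gaps are nonincreasing, so convexity and Assumption 2.2 give
$$
\Delta_t\le\langle g_t,F_t-F^*\rangle\le\Lambda\|g_t\|\qquad\text{for all }t. \tag{11}
$$
We may assume $\Delta_k>0$. Then $\Delta_t$ and $\|g_t\|$ are positive for $t\le k$, and (11) gives $\lambda_t/\|g_t\|^2=C\sqrt M\,\|g_t\|^{-3/2}\le\sqrt D\,\Delta_t^{-3/2}$. For each $t<k$,
$$
\begin{aligned}
\eta\gamma^2+2\log\frac{\|g_{t+1}\|}{\|g_t\|}
&\le\eta(1+2\eta)\,\frac{\lambda_t}{\|g_t\|^2}\,\lambda_t\|f^w_{t+1}\|^2
&&\text{by (4) and }\log y\le y-1,\\
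&\le\kappa\sqrt D\ \frac{\Delta_t-\Delta_{t+1}}{2\Delta_t^{3/2}}
&&\text{by (3)},\\
&\le\kappa\sqrt D\,\big(\Delta_{t+1}^{-1/2}-\Delta_t^{-1/2}\big)
&&\text{by convexity of }y\mapsto y^{-1/2}.
\end{aligned}
$$
Summing over $t<k$ and using $\|g_k\|\ge\Delta_k/\Lambda$ proves (5).

On the right of (5), either the first term is at least $\frac34\eta\gamma^2k$ or the second is at least $\frac14\eta\gamma^2k$. Solving for $\Delta_k$ gives (6). $\square$

### B.3 Proof of Corollary 3.3

For $k=0$, use (11). For $k\ge1$, we compare (6) and (7) term by term, using $0<\delta\le\gamma^2\le1$. For the first terms, $\delta(2+\delta-2\eta)\le3\gamma^2$. For the second terms, $\delta^6\le\gamma^4$, $1+2\eta\le(1+\eta)^2$ and $k+2\le3k$ give
$$
\frac{16\kappa^2}{\gamma^4k^2}=\frac{64(1+2\eta)^2}{\gamma^4k^2(1-\eta^2/3)^2}\le\frac{576\,(1+\eta)^4}{\delta^6(k+2)^2(1-\eta^2/3)^2},
$$
and $576\le1024$. $\square$

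## Appendix C. A Worst-Case Example

*Proof of Proposition 3.5.* Let $\mathcal H=\mathbb R^d$, let $\mathcal F$ be the union of the coordinate axes, and put $v=d^{-1/2}(1,\dots,1)$. Take
$$
L(F)=\frac\mu2\|F\|^2,\qquad \mu=\frac{C^2M\Lambda d^2}{8\eta^2k^2},\qquad F_0=\Lambda v.
$$
The Hessian is constant and the initial sublevel set is the ball of radius $\Lambda$ about $F^*=0$. Hence Assumptions 2.1 and 2.2 hold.

Minimizing $Q_t^{reg}$ along each axis shows that
$$
f^w_{t+1}=-\frac{\mu}{\mu+\lambda_t}P_tF_t,
$$
where $P_t$ projects onto a coordinate of $F_t$ of largest absolute value. Thus $r_t=(I-P_t)g_t$, so (2) holds with $\gamma^2=1/d$, with equality at $t=0$. All coordinates of $F_t$ stay in $(0,\Lambda/\sqrt d\,]$, so $\langle P_tF_t,v\rangle\le\Lambda/d$.

If $\|F_t\|\ge\Lambda/2$, then
$$
\frac{\mu}{\lambda_t}=\sqrt{\frac{\mu}{C^2M\|F_t\|}}\le\frac{d}{2\eta k},
\qquad\text{and so}\qquad
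\langle F_t-F_{t+1},v\rangle\le\eta\cdot\frac{d}{2\eta k}\cdot\frac\Lambda d=\frac{\Lambda}{2k}.
$$
By induction, $\|F_t\|\ge\langle F_t,v\rangle\ge\Lambda\big(1-\frac{t}{2k}\big)\ge\Lambda/2$ for all $t\le k$. Therefore
$$
\Delta_k\ge\frac{\mu\Lambda^2}{8}=\frac{D}{64\,\eta^2\gamma^4k^2}.
$$
Since $\Lambda\|g_0\|=\mu\Lambda^2$, this proves the claim. $\square$
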